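# Kruskal, Prim, and the Structure of Greedily Optimizable Polymatroid Greedoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kruskal's and Prim's algorithms are both the greedy algorithm run over a greedoid with a polymatroid representation. Streit and Garg showed that such a representation exists for every local poset greedoid on which the greedy algorithm solves all linear optimizations. We determine all of these greedoids. Loops aside, they are exactly those built from matroids, undirected branching greedoids, and matroids with one *delayed* parallel class, using two operations: a *2-sum* and a *triggered sum*. Consequently, if the bases of such a greedoid form a 3-connected matroid, then either at most one letter is unavailable at the start, or the matroid is graphic and the algorithm is Prim's. If the matroid is also binary and has at least four elements, then the algorithm is Kruskal's or Prim's. Our main tool is a description of the class by *kernel maps*, which permits the contraction of infeasible sets and turns precedence constraints into matroid extensions.

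## 1 Introduction

Every student of algorithms meets two greedy methods for minimum spanning trees, and only one of them is explained by matroids. Kruskal's algorithm may take any edge that keeps its solution independent, and this works on every matroid [Rad57, Edm71]. Prim's algorithm ignores most edges until its tree reaches them. Greedoids [KL83] describe both, and both of the resulting greedoids are *polymatroid greedoids* [KL85]: a letter may be chosen exactly when its marginal return under a fixed polymatroid is one. It is natural to expect many more algorithms of this kind, such as an analogue of Prim's for linear matroids. We show that there are almost none.

Say that the greedy algorithm is *correct* on a greedoid if it finds a basic word of minimum weight for every weighting of the letters. Let $\mathscr G$ be the class of local poset greedoids without loops on which it is correct. A polymatroid representation forces the local poset property [KL85], and Streit and Garg [SG24] proved the converse when the greedy algorithm is correct. So $\mathscr G$ is also the class of loopless greedoids that have a real-valued polymatroid representation and a correct greedy algorithm. The bases of any member of $\mathscr G$ form a matroid [KL84], which we call its *basis matroid*.

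Our first result lists the members of $\mathscr G$. It uses three constructions, defined precisely in Section 5.

- A *delayed matroid* is a matroid in which one parallel class is withheld until the other chosen letters span a prescribed point.
- A *2-sum* joins two greedoids along a letter that both offer at the start. That letter is removed, and each side receives it for free once the other side spans it.
- A *triggered sum* starts a second greedoid once the span of the letters chosen from the first enters a prescribed modular cut.

**Main Result 1.** *A greedoid belongs to $\mathscr G$ if and only if it can be built by 2-sums and triggered sums from loopless matroids, delayed matroids, and undirected branching greedoids of connected loopless graphs. If its basis matroid is connected, then 2-sums suffice.*

Call a letter *initial* if it can be chosen first, and *hidden* otherwise. Both operations leave a separation of low order in the basis matroid, so connectivity has strong consequences.

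**Main Result 2.** *Let $\Lambda\in\mathscr G$ have a 3-connected basis matroid $M$ with at least four elements. Exactly one of the following holds:*

1. *No letter is hidden, and $\Lambda$ is the matroid $M$.*
2. *One letter is hidden, and $\Lambda$ is a delayed matroid.*
3. *$\Lambda$ is the undirected branching greedoid of a simple 3-connected graph.*

Thus a 3-connected matroid on at least four elements is graphic if and only if it is the basis matroid of a member of $\mathscr G$ with two or more hidden letters. No representability is assumed here. The graph and its root are recovered from the greedoid alone.

The second outcome does occur, for instance on uniform matroids. It cannot occur over the binary field.

**Main Result 3.** *Let $\Lambda\in\mathscr G$ have a 3-connected binary basis matroid with at least four elements. Then $\Lambda$ is a matroid or an undirected branching greedoid. In particular, the spanning trees of a simple 3-connected graph on $n$ vertices are the bases of exactly $n+1$ members of $\mathscr G$: one for Kruskal's algorithm, and one for Prim's algorithm from each root.*

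This rigidity is due to the polymatroid structure. If the local poset property is weakened to the interval property, then any proper flat of any loopless matroid can be hidden (Remark 7.7).

### 1.1 Organization

Sections 2 and 3 cover related work and preliminaries. Section 4 introduces kernel maps, together with their minors and triggers. Section 5 defines the three constructions and shows when a member of $\mathscr G$ arises from each. Section 6 gives a criterion for being an undirected branching greedoid. Section 7 studies the hidden letters and proves the main results.

## 2 Related Work

Korte and Lovász [KL84] and Goetschel [Goe86] characterized the correctness of the greedy algorithm on greedoids by the strong exchange property. Helman, Moret and Shapiro [HMS93] extended this to accessible set systems. These theorems test a given structure, but do not describe the structures that pass the test.

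Polymatroid greedoids and the local poset property come from [KL85], and their place among other greedoids is studied in [KL88, KLS91]. The closest work to ours is that of Streit and Garg [SG24]. They single out the class $\mathscr G$ and construct an *aligned* polymatroid representation for each member. Their later paper [SG26] gives approximation algorithms for strong polymatroid greedoids, on which the greedy algorithm need not be correct. Szeszlér [Sze21] develops polyhedral results for local forest greedoids, another class containing both matroids and branching greedoids. We know of no earlier decomposition theorem for $\mathscr G$.

Undirected branching greedoids were characterized by Schmidt [Sch88], with a short proof of the minor characterization by Goecke and Schrader [GS90]. Our Theorem 6.3 is a different criterion, specific to $\mathscr G$, and we prove it directly. Matroid-style operations on greedoids were considered by Brylawski and Dieter [BD88]. The form of Main Result 1 follows the decomposition theorems of matroid theory [CE80, Sey80].

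## 3 Preliminaries

Our references are [Oxl11] for matroids and [KLS91] for greedoids. All ground sets are finite. We write $X+y$ for $X\cup\{y\}$ and $X-y$ for $X\setminus\{y\}$. The expression $\mathbf 1[\cdot]$ equals one if its argument is true and zero otherwise.

### 3.1 Matroids

Let $M$ be a matroid on $\Sigma$ with rank function $r$ and closure $\operatorname{cl}$. Sets $X,Y$ form a *modular pair* if $r(X)+r(Y)=r(X\cup Y)+r(X\cap Y)$. Disjoint sets forming a modular pair are *skew*; equivalently, no circuit in their union meets both. A *separator* of $X$ is a subset of $X$ that is skew to its complement in $X$.

A set $X$ is *connected* if $M|X$ is connected. The connectivity function is $\lambda(X)=r(X)+r(\Sigma\setminus X)-r(\Sigma)$. When $M$ is connected, $\lambda$ is positive on nonempty proper subsets.

A *modular cut* is a family of flats closed upward and under intersections of modular pairs. We use the following results.

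**Theorem 3.1.**

1. *(Crapo [Cra65]) For each nonempty modular cut of $M$, there is an extension of $M$ by an element $e$, not a coloop, such that the flats of $M$ spanning $e$ are the members of the cut.*
2. *(Tutte; see [Oxl11]) If $M$ is connected and $t\in\Sigma$, then $M\backslash t$ or $M/t$ is connected.*
3. *(Edmonds [Edm70]) The largest common independent set of two matroids on $E$, with ranks $r_1$ and $r_2$, has size $\min_{A\subseteq E}\big(r_1(A)+r_2(E\setminus A)\big)$.*
4. *(Oxley and Wu [OW00]) If $M$ is 3-connected, has at least four elements, and is not a wheel or a whirl, then there are at least two elements $t$ for which $M\backslash t$ or $M/t$ is 3-connected.*

Let $M_1,M_2$ be connected matroids on $X+g$ and $Y+g$, where $X$ and $Y$ are disjoint and have at least two elements each. Their *2-sum* is a connected matroid on $X\cup Y$. Its circuits are the circuits of $M_1$ and $M_2$ that avoid $g$, and the sets $C_1\cup C_2$ where each $C_i+g$ is a circuit of $M_i$. For $S\subseteq X$ and $T\subseteq Y$,
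$$r(S\cup T)=r_1(S)+r_2(T)-\mathbf 1[S\text{ and }T\text{ both span }g].$$
Since $X$ and $Y$ span $g$, substitution gives
$$
\begin{aligned}
&(S\cup Y,\;X\cup T)\text{ is a modular pair} &&\text{if $T$ spans $g$},\\
&(S\cup T,\;X)\text{ is a modular pair} &&\text{otherwise}.
\end{aligned}\tag{1}
$$
If $D+g$ is a circuit of $M_2$, then $X\cup D$ is connected. Restricting to $X\cup D$ and contracting all but one element of $D$ gives $M_1$, with the remaining element in the role of $g$.

Conversely, if $M$ is connected and $(X,Y)$ is a partition with $\lambda(X)=1$ and $|X|,|Y|\ge2$, then $M$ is such a 2-sum.

### 3.2 Greedoids

A *greedoid* $\Lambda$ over an alphabet $\Sigma$ is a nonempty set of words without repeated letters that is closed under prefixes and satisfies *exchange*: if $\alpha,\beta\in\Lambda$ and $\alpha$ is longer, then $\beta x\in\Lambda$ for some letter $x$ of $\alpha$. The letter sets of these words are the *feasible sets*, and they determine $\Lambda$. The longest words are *basic*, and their letter sets are the *bases*. A *loop* is a letter in no feasible set. The *continuations* of a feasible set $I$ are
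$$\Gamma(I)=\{x\notin I\mid I+x\text{ is feasible}\}.$$

The *local poset property* says that the feasible subsets of each feasible set are closed under union and intersection. The *interval property* asks only for closure under union. The greedy algorithm starts from the empty word and repeatedly appends a continuation of least weight.

**Theorem 3.2** ([KL84])**.** *The greedy algorithm is correct on $\Lambda$ if and only if the bases of $\Lambda$ are the bases of a matroid $M$, and $\Sigma\setminus\Gamma(I)$ is a flat of $M$ for every feasible set $I$.*

We regard a matroid as the greedoid whose feasible sets are its independent sets. In a connected loopless graph with root $s$, a *rooted tree* is the edge set of a tree containing $s$. The rooted trees are the feasible sets of the *undirected branching greedoid*.

## 4 Kernel Maps

The *kernel* $k(X)$ of a set of letters is the union of its feasible subsets. We first describe $\mathscr G$ by the way kernels interact with the basis matroid.

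### 4.1 An Equivalent Description

**Definition 4.1** (Kernel Map)**.** Let $M$ be a loopless matroid on $\Sigma$. A *kernel map* assigns to each $X\subseteq\Sigma$ a subset $k(X)\subseteq X$ so that:

- **(K1)** Each basis $B$ has a partial order in which $k(I)$ is the largest ideal contained in $I$, for every $I\subseteq B$.
- **(K2)** $k(X)$ is a separator of $X$.
- **(K3)** $k(X)=X\cap k(\operatorname{cl}X)$.

For example, the identity is a kernel map. On the cycle matroid of a rooted graph, so is the map sending an edge set to its component containing the root.

**Lemma 4.2.** *Let $k$ be a kernel map.*

1. *If $I$ is a basis of $\operatorname{cl}X$, then $k(X)=X\cap\operatorname{cl}k(I)$.*
2. *(Modular Law) If $X,Y$ is a modular pair, then $k(X\cap Y)=k(X)\cap k(Y)$. In particular, $k$ is monotone.*

*Proof.* Let $F=\operatorname{cl}X$. As $M$ is loopless, the separator $k(F)$ is a flat with basis $I\cap k(F)$. This basis is $k(I)$ by (K3). Another application of (K3) gives 1.

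For 2, extend a basis $I_0$ of $X\cap Y$ to bases $I_X$ of $X$ and $I_Y$ of $Y$. Then $I_X\cap I_Y=I_0$, and modularity makes $I_X\cup I_Y$ independent. So $k(I_0)=k(I_X)\cap k(I_Y)$ by (K1). Closure commutes with intersection on the subsets of an independent set, so the claim follows from 1. ∎

**Proposition 4.3.** *Passing to the basis matroid and the kernels is a bijection from $\mathscr G$ to the loopless matroids equipped with a kernel map. The feasible sets are the independent sets $I$ with $k(I)=I$.*

*Proof.* Let $\Lambda\in\mathscr G$. The feasible subsets of a basis are closed under union and intersection, and include a full chain. By Birkhoff's theorem they are the ideals of a partial order, which gives (K1).

We claim that if $I$ is independent, then every feasible $J\subseteq\operatorname{cl}I$ lies in $\operatorname{cl}k(I)$. The feasible set $k(I)$ has no continuation in $I$, hence none in $\operatorname{cl}I$ by Theorem 3.2. By exchange, no feasible subset of $\operatorname{cl}I$ is larger than $k(I)$. A minimal counterexample to the claim has the form $J=J'+x$, where $J'\subseteq\operatorname{cl}k(I)$ is feasible and $x\notin\operatorname{cl}k(I)$. Augment $J'$ from $k(I)$ to a feasible set $J''$ of size $|k(I)|$. Then $J''+x=J''\cup J$ is an independent union of feasible sets, so it is feasible. But it is larger than $k(I)$, a contradiction.

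Now fix $X$. By the claim, the flat $F=\operatorname{cl}k(I)$ is the same for all bases $I$ of $\operatorname{cl}X$, and $k(X)\subseteq X\cap F$. If $x\in X\cap F$, choose a basis $I$ of $X$ containing $x$. Then $x\in I\cap\operatorname{cl}k(I)=k(I)$. So $k(X)=X\cap F$, which gives (K3). Moreover, every basis $I$ of $X$ contains the basis $k(I)$ of $k(X)$. Choosing $I$ to extend a basis of $X\setminus k(X)$ gives (K2).

Conversely, let $k$ be a kernel map, and declare an independent set $I$ feasible if $k(I)=I$. By (K1), every basis is feasible, each feasible set can be ordered with feasible prefixes, and the local poset property holds.

Fix a feasible $I$, put $S=\Sigma\setminus\Gamma(I)$, and extend $I$ to a basis $J$ of $S$. Then $k(J)=I$, since a minimal element of $k(J)\setminus I$ would be a continuation. Hence $k(\operatorname{cl}S)=\operatorname{cl}I$, so every feasible subset of $\operatorname{cl}S$ lies in $\operatorname{cl}I$. It follows that $S$ is a flat, and that every feasible set larger than $I$ meets $\Gamma(I)$. We therefore have a greedoid, and it lies in $\mathscr G$ by Theorem 3.2.

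Finally, monotonicity puts every feasible subset of $X$ inside $k(X)$. Each $x\in k(X)$ lies in the feasible set $k(I)$, for any basis $I$ of $X$ containing $x$. So $k$ gives the kernels of this greedoid. ∎

From now on, $\Lambda\in\mathscr G$ has basis matroid $M$, kernel map $k$, and set of hidden letters $Z$. Ranks and closures refer to $M$. We call $X$ *open* if $k(X)=X$; these sets are the partial alphabets of [SG24]. Every kernel is open, and so is $\Sigma$. By (K3), a spanning subset of an open set is open.

**Lemma 4.4.**

1. *$Z$ is a flat, so no circuit has exactly one initial letter. Also, $k(X)=\varnothing$ if and only if $X\subseteq Z$.*
2. *A connected subset of $X$ is contained in $k(X)$ or disjoint from it. In particular, a connected set with an initial letter is open.*

*Proof.* The set $Z=\Sigma\setminus\Gamma(\varnothing)$ is a flat by Theorem 3.2, and every nonempty feasible set has an initial letter. The second part is (K2). ∎

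### 4.2 Minors and Triggers

In a general greedoid one contracts only feasible sets. Kernel maps allow any independent set to be contracted.

**Lemma 4.5.** *Let $A$ be independent, and let $S$ be disjoint from $\operatorname{cl}A$ with $S\subseteq k(S\cup A)$. Then $k'(X)=X\cap k(X\cup A)$ is a kernel map for $(M/A)|S$.*

*Proof.* Let $I$ be a basis of this minor, and extend $I\cup A$ to a basis $B$ of $M$. By (K3), $I\subseteq k(I\cup A)$. So every letter of $B$ below a letter of $I$ lies in $I\cup A$, and the order induced on $I$ satisfies (K1).

A separator of $X\cup A$ in $M$ meets $X$ in a separator of $X$ in $M/A$, which gives (K2). Lastly, $k'(X)=X\cap k(\operatorname{cl}(X\cup A))$, which gives (K3). ∎

We denote the resulting member of $\mathscr G$ by $\Lambda\langle A,S\rangle$. The case $A=\varnothing$ is *restriction* to an open set. Initial letters of $\Lambda$ that lie in $S$ remain initial.

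**Lemma 4.6.** *Let $K$ be nonempty and connected. There is an extension $N$ of $M/K$ by an element $e$, not a coloop, such that for all $X\subseteq\Sigma\setminus K$,*
$$K\subseteq k(K\cup X)\iff e\in\operatorname{cl}_N X.$$

*Proof.* By (K3), the left side depends only on the closure of $X$ in $M/K$. The flats of $M/K$ that satisfy it include the largest one, and they form a modular cut by the Modular Law. Apply Theorem 3.1.1. ∎

We call $(N,e)$ the *trigger* of $K$. If $K\subseteq Z$, then $e$ is not a loop, and so
$$r_{N/e}(X)=r(K\cup X)-r(K)-\mathbf 1[K\subseteq k(K\cup X)].\tag{2}$$

Suppose that $Z$ itself is nonempty and connected, with trigger $(N,e)$. Any circuit meeting both $Z$ and its complement is open. So Lemma 4.4.2 gives, for $X\subseteq\Sigma\setminus Z$,
$$X\text{ is not skew to }Z\implies e\in\operatorname{cl}_N X.\tag{3}$$

## 5 Three Constructions

### 5.1 Delayed Matroids

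**Definition 5.1** (Delayed Matroid)**.** Let $M$ be a loopless matroid and $Z$ a flat of rank one. Let $N$ extend $M/Z$ by an element $e$ that is neither a loop nor a coloop. Suppose that every subset of $\Sigma\setminus Z$ spanning $Z$ in $M$ spans $e$ in $N$. The feasible sets of the *delayed matroid* are the independent sets $I$ with $I\cap Z=\varnothing$ or $e\in\operatorname{cl}_N(I\setminus Z)$.

For example, take a uniform matroid of rank at least two and place $e$ freely. The effect is that one letter may only be chosen last.

**Proposition 5.2.** *The delayed matroids are exactly the members of $\mathscr G$ whose hidden letters have rank one.*

*Proof.* Given the data of Definition 5.1, put $k(X)=X$ if $e\in\operatorname{cl}_N(X\setminus Z)$, and $k(X)=X\setminus Z$ otherwise.

For (K1), order a basis avoiding $Z$ as an antichain. If a basis $B$ contains $x\in Z$, place $x$ above the letters of the fundamental circuit of $e$ with respect to $B-x$. For (K2), if $X\setminus Z$ does not span $e$, then it does not span $Z$, so it is skew to $Z$. For (K3), if $X$ meets $Z$, then $X\setminus Z$ and $(\operatorname{cl}X)\setminus Z$ have the same closure in $N$. If $X$ avoids $Z$, both sides of (K3) equal $X$. So $k$ is a kernel map. Its hidden letters are those of $Z$, because $e$ is not a loop.

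Conversely, a hidden flat of rank one is connected. Its trigger satisfies Definition 5.1 by Eq. 3, and $k$ has the form above by Lemma 4.6 and (K3). ∎

### 5.2 Triggered Sums

**Definition 5.3** (Triggered Sum)**.** Let $\Lambda_1,\Lambda_2\in\mathscr G$ have disjoint alphabets $X,Y$. Let $\mathcal U$ be a nonempty modular cut of $M_1$ such that $F\in\mathcal U$ implies $k_1(F)\in\mathcal U$. The *triggered sum* has matroid $M_1\oplus M_2$ and, for $S\subseteq X$ and $T\subseteq Y$, kernels
$$k(S\cup T)=\begin{cases}k_1(S)\cup k_2(T),&\text{if }\operatorname{cl}_1S\in\mathcal U,\\ k_1(S),&\text{otherwise.}\end{cases}$$

**Proposition 5.4.** *Triggered sums belong to $\mathscr G$. Every member of $\mathscr G$ with a disconnected basis matroid is a triggered sum of two members on smaller alphabets.*

*Proof.* Axioms (K2) and (K3) are inherited from the summands. For (K1), take bases $B_1$ and $B_2$. Since $\mathcal U$ is a modular cut, there is a least $J\subseteq B_1$ with $\operatorname{cl}_1J\in\mathcal U$. By Lemma 4.2.1, $\operatorname{cl}_1k_1(J)=k_1(\operatorname{cl}_1J)\in\mathcal U$. So $J=k_1(J)$ is an ideal. Keep the orders on $B_1$ and $B_2$, and place $J$ below all of $B_2$.

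Now let $M$ be disconnected. Fix a basic word, let $Y$ be the component of $M$ whose first letter appears last, and put $X=\Sigma\setminus Y$. The prefix preceding that letter is a feasible subset of $X$ meeting every other component. So $X$ is open by Lemma 4.4.2.

Let $\Lambda_1$ be the restriction to $X$, and let $\Lambda_2=\Lambda\langle A,Y\rangle$ for a basis $A$ of $X$. By (K3), $k_2(T)=T\cap k(X\cup T)$. Let $\mathcal U$ be the modular cut of $M/Y=M|X$ given by the trigger of $Y$. The pairs $(S\cup T,X)$ and $(S\cup Y,X\cup T)$ are modular, so
$$k(S\cup T)\cap X=k_1(S),\qquad k(S\cup T)\cap Y=k(S\cup Y)\cap k_2(T).$$
This is the formula of Definition 5.3. If $F\in\mathcal U$, then $k(F\cup Y)=k_1(F)\cup Y$ is open, so $k_1(F)\in\mathcal U$. ∎

### 5.3 2-Sums

**Definition 5.5** (2-Sum)**.** Let $\Lambda_1,\Lambda_2\in\mathscr G$ have connected basis matroids on $X+g$ and $Y+g$, as in Section 3.1. Suppose $g$ is initial in both. Given $S\subseteq X$ and $T\subseteq Y$, let $S^+=S+g$ if $T$ spans $g$, and $S^+=S$ otherwise. Define $T^+$ symmetrically. The *2-sum* of $\Lambda_1$ and $\Lambda_2$ has the 2-sum of $M_1$ and $M_2$ as its matroid, and kernels
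$$k(S\cup T)=\big(k_1(S^+)\cup k_2(T^+)\big)-g.$$

A *split* of $\Lambda$ is a partition $(X,Y)$ of $\Sigma$ into open sets with $\lambda(X)=1$ and $|X|,|Y|\ge 2$.

**Proposition 5.6.** *2-sums belong to $\mathscr G$. If $\Lambda\in\mathscr G$ has a connected basis matroid and a split, then $\Lambda$ is a 2-sum of two members on smaller alphabets.*

*Proof.* For (K1), a basis has the form $S\cup T$ where, up to symmetry, $S+g$ is a basis of $M_1$ and $T$ is a basis of $M_2$. Let $D+g$ be the circuit in $T+g$. It is open because $g$ is initial, so $D$ is an ideal of $T$. Keep the orders on $S$ and $T$, and place $D$ below each letter of $S$ that was above $g$. No subset of $S$ spans $g$, and a subset of $T$ spans $g$ exactly when it contains $D$. So this order satisfies (K1).

For (K2), a circuit inside $S$ or inside $T$ is handled by (K2) for that summand. Any other circuit in $S\cup T$ is $C_1\cup C_2$, with each $C_i+g$ a circuit. In that case $g$ lies in $S^+$ and $T^+$, and both sets $C_i+g$ are open. Hence $C_1\cup C_2\subseteq k(S\cup T)$.

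For (K3), it suffices to show that adding a letter $z\in\operatorname{cl}(S\cup T)$ changes neither $\operatorname{cl}_1S^+$ nor $\operatorname{cl}_2T^+$. Say $z\in X$. Then $z\in\operatorname{cl}_1S^+$, which settles the first. The set $T^+$ changes only if $S+z$ spans $g$ and $S$ does not. Then $z\notin\operatorname{cl}_1S$, so $g\in S^+$, and so $T$ already spans $g$.

Now let $(X,Y)$ be a split, and write $M$ as the 2-sum of $M_1$ and $M_2$. Take a circuit $D+g$ of $M_2$. The connected set $X\cup D$ has an initial letter, so it is open. It forms a modular pair with $Y$ by Eq. 1, so $D$ is open. Choose $d\in D$, and let $\Lambda_1=\Lambda\langle D-d,X+d\rangle$ with $d$ renamed $g$. Its matroid is $M_1$, and $g$ is initial because $d\in k(D)$.

By Eq. 1 and the Modular Law, together with the openness of $X$,
$$k(S\cup T)\cap X=\begin{cases}k(S\cup Y)\cap X,&\text{if $T$ spans $g$},\\ k(S),&\text{otherwise.}\end{cases}$$
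Taking $T=D$ identifies the first value as $k_1(S+g)-g$. Taking $T=D-d$ identifies the second as $k_1(S)$. So $k(S\cup T)\cap X=k_1(S^+)-g$ for all $T$. Defining $\Lambda_2$ symmetrically completes the proof. ∎

## 6 Recognizing Prim's Algorithm

In a branching greedoid the initial letters are the edges at the root, so no circuit has three of them. We show that this property identifies the branching greedoids among members of $\mathscr G$ with a connected basis matroid. The first step is to show that it survives the contraction of an initial letter.

**Lemma 6.1.** *Let $p$ be initial. No circuit through $p$ contains two hidden continuations of $\{p\}$.*

*Proof.* Suppose a circuit $C\ni p$ contains two, say $a$ and $b$. Since $C$ is open, $C-p$ is feasible. Order it as a feasible word, say with $a$ before $b$, and let $J$ be the set of letters up to and including $a$. The feasible sets $J$ and $\{p,a\}$ lie in the independent set $C-b$. So their intersection $\{a\}$ is feasible, a contradiction. ∎

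**Lemma 6.2.** *Suppose $M$ is connected and no circuit has three initial letters. If $p$ is initial, then no circuit of $M/p$ contains three continuations of $\{p\}$.*

*Proof.* Suppose a circuit $C$ of $M/p$ contains three, say $a,b,c$. If $C+p$ is a circuit of $M$, then two of them are hidden, contrary to Lemma 6.1. So $C$ is a circuit of $M$, and $p\notin\operatorname{cl}C$.

If $C$ were open, the Modular Law for $C$ and $\{p,a\}$ would make $a$ initial, and likewise $b$ and $c$. Hence $C\subseteq Z$. By Lemma 6.1, it now suffices to find a circuit containing $p$ and two of $a,b,c$.

Take a circuit $C'$ through $p$ that meets $C$. The set $C'\setminus C$ is independent in $M$ and is a union of circuits of $M/C$. Let $Q$ be one of these circuits containing $p$. Then $C\cup Q$ has nullity two, so for each $t\in C$ the set $(C\cup Q)-t$ contains a unique circuit $C_t$. This circuit contains $Q$ and meets $C$.

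If $C_a$ contains $b$ and $c$, we are done. Otherwise, say $b\notin C_a$, so that $C_a=C_b$. For $t\in C_a\cap C$, the circuit $C_t$ differs from $C_a$. By uniqueness it contains both $a$ and $b$. ∎

**Theorem 6.3.** *Let $\Lambda\in\mathscr G$ have a connected basis matroid in which no circuit has three initial letters. Then $\Lambda$ is an undirected branching greedoid.*

*Proof.* We induct on $|\Sigma|$, the empty case being trivial. Fix an initial letter $p$, put $\Sigma'=\Sigma\setminus\operatorname{cl}\{p\}$, and let $\Lambda'=\Lambda\langle\{p\},\Sigma'\rangle$. A set $J$ is feasible in $\Lambda'$ exactly when $J+p$ is feasible in $\Lambda$.

*Constructing the graph.* Let $W$ be a component of $(M/p)|\Sigma'$. Then $W+p$ is connected in $M$, since otherwise $W$ would be skew to $\{p\}$ and would be a separator of $\Sigma$. So $W$ is open in $\Lambda'$. The Modular Law then gives $k'(X)\cap W=k'(X\cap W)$ for every $X\subseteq\Sigma'$.

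By Lemma 6.2 and induction, the restriction of $\Lambda'$ to each $W$ is a branching greedoid. Identifying their roots shows that $\Lambda'$ is the branching greedoid of a graph $G'$. Every initial letter of $\Lambda$ in $\Sigma'$ is an edge at the root of $G'$.

Form $G$ by replacing this root with two vertices $s$ and $u$. Attach an edge of the old root to $s$ if it is initial in $\Lambda$, and to $u$ otherwise. Join $s$ to $u$ by the letters of $\operatorname{cl}\{p\}$, and take $s$ as the root. The edges at $s$ are exactly the initial letters, and
$$\text{a set containing $p$ is feasible if and only if it is a rooted tree of $G$.}\tag{4}$$

*The matroids agree.* We have $M/p=M(G)/p$. Let $C$ be a circuit of this contraction. If $C$ is a loop, then $C+p$ is a circuit of both $M$ and $M(G)$. Otherwise, $C$ is a cycle of $G'$ and has at most two initial letters. In each of $M$ and $M(G)$, exactly one of $C$ and $C+p$ is a circuit, and every circuit has zero or two initial letters. So in both matroids, $C+p$ is a circuit exactly when $C$ has one initial letter.

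Thus the same sets span $p$ in $M$ and $M(G)$. As the contractions by $p$ agree, so do the rank functions, and $M=M(G)$.

*The kernels agree.* Let $B\ni p$ be a spanning tree. Let $T_s$ and $T_u$ be the trees of $B-p$ containing $s$ and $u$, with vertex sets $V_s$ and $V_u$. Put $I=k(B-p)$. By Eq. 4, the set $I\cap(T_u+p)$ is feasible. It has no initial letter, so it is empty. Thus $I\subseteq T_s$. Since $I+p$ is feasible, $I$ is a rooted tree, say with vertex set $V_0$.

We claim $I=T_s$. Suppose not, and let $H=\operatorname{cl}(B-p)$. The flat $\Sigma\setminus\Gamma(I)$ contains the hyperplane $H$ and avoids $p$, so it equals $H$. Hence every edge between $V_s$ and $V_u$ is a continuation of $I$.

Let $Q$ be a component of $G[V_s\setminus V_0]$. By (K2), no cycle of $G[V_s]$ has edges both inside and outside $k(H)=\operatorname{cl}I$. So $Q$ has only one neighbour in $V_0$. Since $M$ is connected, $G$ has no cut vertex, and so some edge $z$ joins $Q$ to $V_u$.

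Now $I+z$ is feasible, and hence so is the forest $I+z+p$. By Eq. 4, $z$ is incident with $u$, and $\{p,z\}$ is feasible. But then $\{z\}=(I+z)\cap\{p,z\}$ is feasible, although $z$ is not incident with $s$. This proves the claim.

A set $J\subseteq B-p$ is now feasible exactly when $J\subseteq T_s$ and $J+p$ is feasible. With Eq. 4, this shows that the feasible subsets of $B$ are its rooted trees. So $k$ agrees with the kernel map of the branching greedoid on all subsets of bases containing $p$. Every flat has a basis of this kind, so the two maps agree everywhere by Lemma 4.2.1. ∎

## 7 The Hidden Flat

It remains to find a split whenever $M$ is connected and $\Lambda$ is not one of the basic greedoids. We distinguish whether $Z$ is connected.

### 7.1 Several Hidden Components

Two letters of a basis cannot each precede the other. Matroid intersection converts this fact into a separation.

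**Lemma 7.1.** *Let $M$ be connected, and let $x,y$ lie in different components of $M|Z$. There is a partition $(X,Y)$ of $\Sigma$ with $\lambda(X)=1$, $x\in k(X)$, and $y\in k(Y)$.*

*Proof.* Put $R=r(\Sigma)$. By Eq. 2, applied to the trigger of $\{x\}$,
$$r_x(A)=r(A+x)-1-\mathbf 1[x\in k(A+x)]$$
is a matroid rank function on $\Sigma-x-y$. Define $r_y$ likewise.

Suppose these matroids have a common independent set $L$ of size $R-2$. Then $L+x$ and $L+y$ are independent, $x\notin k(L+x)$, and $y\notin k(L+y)$. If $L+x+y$ is a basis, then each of $x,y$ is above the other in its order, which is impossible. Otherwise, $L+x+y$ contains a circuit through $x$ and $y$. This circuit is not contained in $Z$, so it is open. Then $x\in k(L+x+y)$, and (K3) gives $x\in k(L+x)$, a contradiction.

By Theorem 3.1.3, there is a partition $(X_0,Y_0)$ of $\Sigma-x-y$ with $r_x(X_0)+r_y(Y_0)\le R-3$. For $X=X_0+x$ and $Y=Y_0+y$, this reads
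$$\lambda(X)+1\le\mathbf 1[x\in k(X)]+\mathbf 1[y\in k(Y)].$$
Since $\lambda(X)\ge1$, all three conclusions follow. ∎

**Proposition 7.2.** *If $M$ is connected and $M|Z$ has at least two components, then $\Lambda$ has a split.*

*Proof.* Fix a component $K$ of $M|Z$ and a letter $x\in K$. For each $y\in Z\setminus K$, let $(X_y,Y_y)$ be a partition given by Lemma 7.1. Fix one such letter $y_0$. Choose a minimal $X\subseteq X_{y_0}$ with $\lambda(X)=1$ and $x\in k(X)$, and put $Y=\Sigma\setminus X$. Then $y_0\in k(Y)$. So each of $X$ and $Y$ contains both a hidden letter and an initial letter.

Since $k(X)$ is a separator of $X$, we have $\lambda(k(X))\le\lambda(X)$. By minimality, $X$ is open. To see that $Y$ is open, we consider its hidden letters.

First, $K$ avoids $Y$. Otherwise some circuit $C\subseteq K$ meets both $X$ and $Y$. By Section 3.1, the sets $X\cup C$ and $Y\cup C$ are connected, hence open. They form a modular pair by Eq. 1. Their intersection $C$ is then open, which is impossible for a nonempty subset of $Z$.

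Second, let $y\in Y\cap(Z\setminus K)$. The set $X\cap X_y$ contains $x$, and $X\cup X_y$ avoids $y$. Hence
$$2\le\lambda(X\cap X_y)+\lambda(X\cup X_y)\le\lambda(X)+\lambda(X_y)=2.$$
Equality forces $X$ and $X_y$ to be a modular pair. So $x\in k(X\cap X_y)$, and minimality gives $X\subseteq X_y$. Therefore $y\in k(Y_y)\subseteq k(Y)$. ∎

### 7.2 One Hidden Component

In this subsection $Z$ is nonempty and connected, $(N,e)$ is its trigger, and $P=\Sigma\setminus Z$.

**Lemma 7.3.** *If $M$ is connected, then at least one of the following holds:*

- *(a) $\Lambda$ has a split.*
- *(b) $Z$ is a hyperplane.*
- *(c) There are disjoint $A,Q\subseteq P$ such that $A\cup Q$ is independent in $M$, $A+e$ is independent in $N$, and $(N/A)|(Q+e)\cong U_{2,4}$.*

*Proof.* Suppose first that every component $W$ of $N/e$ is skew to $Z$ in $M$. By Eq. 2,
$$\lambda(W)=r_N(W)+r_N(P\setminus W)-r_N(P)=\mathbf 1[e\in\operatorname{cl}_NW]+\mathbf 1[e\in\operatorname{cl}_N(P\setminus W)]-1.$$
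As $M$ is connected, $\lambda(W)=1$, and both $W$ and $P\setminus W$ span $e$. So $\Sigma\setminus W$ is open and has at least two letters. The set $W$ is open because its letters are initial. If some $W$ has at least two letters, we obtain (a). Otherwise every letter of $P$ is parallel to $e$, and we obtain (b).

Now suppose some component is not skew to $Z$. It has at least two letters, since $Z$ is a flat. We may therefore choose disjoint $A,W\subseteq P$, with $|W|$ minimum, such that:

1. $A+e$ is independent in $N$;
2. $D=(N/(A+e))|W$ is connected and loopless;
3. $W$ is not skew to $Z$ in $M/A$.

By 3, $W$ contains a circuit $Q$ of $N/A$ that is independent in $M/A$. Then $A\cup Q$ is independent in $M$ and is not skew to $Z$. By Eq. 3 it spans $e$. So $Q$ has nullity two in the loopless matroid $D$, and $|Q|\ge3$.

Let $t\in W$. The pair $(A+t,W-t)$ satisfies 1. It also satisfies 3, because contracting $t$ lowers the rank of $W$ by one in both $M/A$ and $M/(A\cup Z)$. Since $D/t$ has at least two elements, minimality forces it to be disconnected. Then $D\backslash t$ is connected by Theorem 3.1.2. Minimality now shows that $(A,W-t)$ fails 3, so $t\in Q$.

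Thus $W=Q$. The dual of $D$ is connected, has rank two, and is disconnected by every single deletion. A loopless matroid of rank two is connected exactly when it has at least three parallel classes, so $|Q|=3$. In $N/A$, the triangle $Q$ spans the nonloop $e$. No element of $Q$ is parallel to $e$, since $D$ is loopless. This gives (c). ∎

**Lemma 7.4.** *Suppose $Z$ is a connected hyperplane and $P=\{p,q\}$. If $L\subseteq Z$ and $L+p+q$ is a basis, then each letter of $L$ lies in exactly one of $k(L+p)$ and $k(L+q)$.*

*Proof.* The independent pair $\{p,q\}$ is not skew to the hyperplane $Z$. So some circuit meets both, and it contains both $p$ and $q$ by Lemma 4.4.1. Hence $M$ is connected. By Theorem 6.3, $\Lambda$ is a branching greedoid whose root is incident only with $p$ and $q$. In the spanning tree $L+p+q$, each edge of $L$ is joined to the root through exactly one of them. ∎

**Proposition 7.5.** *Suppose $M$ is connected, $Z$ is connected of rank at least two, and $\Lambda$ has no split. Then $\Lambda$ is an undirected branching greedoid.*

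*Proof.* We first exclude outcome (c) of Lemma 7.3. In that case $A\cup Q\cup Z$ has rank $|A|+r(Z)+2$. Extend $A\cup Q$ to a basis of it by adding $L\subseteq Z$. Then $|L|=r(Z)-1\ge1$, so we can fix $z\in L$.

Write $Q=\{t,p,q\}$ in any order. The set $A+t$ is skew to $Z$ and does not span $e$, while $A\cup Q$ does span $e$. So $\Lambda\langle A+t,Z+p+q\rangle$ is defined, its hidden flat is the connected hyperplane $Z$, and $L+p+q$ is one of its bases. By Lemma 7.4, $z$ lies in exactly one of $k((L\cup A)+t+p)$ and $k((L\cup A)+t+q)$.

Consequently, of any two of the three sets $k((L\cup A\cup Q)-t)$ with $t\in Q$, exactly one contains $z$. This is impossible. So $Z$ is a hyperplane.

By Theorem 6.3, it remains to rule out a circuit $C$ for which $T=C\cap P$ has at least three letters. Extend $C\cap Z$ to a basis $B$ of $Z$. For $b\in B$ and $p,q\in P$, write $p\sim_bq$ if $B-b+p$ and $B-b+q$ span the same hyperplane. If they do not, then $B-b+p+q$ is a basis. These equivalence relations have four properties.

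*(i) Each $\sim_b$ has at most two classes.* Fix $z\in B-b$. If $p\not\sim_bq$, apply Lemma 7.4 to the restriction to $Z+p+q$. It puts $z$ in exactly one of $k(B-b+p)$ and $k(B-b+q)$. This cannot hold for all three pairs among three letters.

*(ii) For $b\ne b'$, some class of $\sim_b$ and some class of $\sim_{b'}$ together cover $P$.* The order on the basis $B+p$ is antisymmetric. So each $p\in P$ satisfies
$$b\in k(B-b'+p)\quad\text{or}\quad b'\in k(B-b+p).$$
If $p$ and $q$ satisfy the first condition and $p\not\sim_{b'}q$, then the Modular Law gives $b\in k(B-b')=\varnothing$. So the letters satisfying the first condition lie in one class of $\sim_{b'}$. The second condition is symmetric.

*(iii) Any two letters $p,q\in T$ are separated by some $\sim_b$ with $b\in B\setminus C$.* The set $(C\cap Z)+p+q$ is a proper subset of $C$. So it extends to a basis inside $B+p+q$, and this basis omits one such $b$.

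*(iv) For $b\in B\setminus C$, no class of $\sim_b$ contains exactly $|T|-1$ letters of $T$.* Otherwise, the corresponding hyperplane contains all but one letter of the circuit $C$.

By (i) and (iii), some $b\in B\setminus C$ divides $T$ into two nonempty parts $T_1,T_2$. Choose $b$ and the labels to minimize $|T_1|$. By (iv), $|T_1|\ge2$. By (iii), another $b'\in B\setminus C$ divides $T$ into two parts that both meet $T_1$. By (ii), one of these parts avoids $T_2$. That part is a proper subset of $T_1$, contradicting our choice. ∎

### 7.3 Proofs of the Main Results

*Proof of Main Result 1.* Loopless matroids and branching greedoids lie in $\mathscr G$ by Proposition 4.3 and the examples following Definition 4.1. Propositions 5.2, 5.4 and 5.6 show that everything built as described lies in $\mathscr G$.

For the converse, induct on $|\Sigma|$. If $M$ is disconnected, apply Proposition 5.4. If $M$ is connected and $\Lambda$ has a split, apply Proposition 5.6, whose summands again have connected basis matroids.

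In the remaining case, $Z$ is empty or connected by Proposition 7.2. If $Z$ is empty, then $k$ is the identity and $\Lambda$ is a matroid. If $r(Z)=1$, then $\Lambda$ is a delayed matroid by Proposition 5.2. If $r(Z)\ge2$, then $\Lambda$ is a branching greedoid by Proposition 7.5. ∎

*Proof of Main Result 2.* Here $M$ is simple and connected, and $\Lambda$ has no split. So we are in the remaining case of the previous proof, and a flat of rank one is a single letter. A connected graph whose cycle matroid is 3-connected with at least four elements is simple and 3-connected. Such a graph has at least three edges avoiding any given root, so the outcomes are mutually exclusive. ∎

*Proof of Main Result 3.* We must exclude the second outcome of Main Result 2. Take a counterexample with as few letters as possible. Let $Z=\{x\}$, with trigger $(N,e)$.

No letter is parallel to $e$ in $N$. Otherwise $N$ is binary, which excludes outcome (c) of Lemma 7.3. Outcome (a) is excluded by 3-connectivity. So $M$ has rank two, but a simple binary matroid of rank two has at most three elements.

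It follows that $x$ lies in no triangle. Indeed, the other two letters of such a triangle would be parallel in $N$, and would span $e$ by Eq. 3. So $M$ is not a wheel. It is not a whirl, since it is binary.

By Theorem 3.1.4, there is a letter $t\ne x$ such that $M\backslash t$ or $M/t$ is 3-connected. No 3-connected binary matroid has exactly four or five elements, so this minor still has at least four. It is the basis matroid of $\Lambda\langle\varnothing,\Sigma-t\rangle$ or of $\Lambda\langle\{t\},\Sigma-t\rangle$. In either one, $x$ is the only hidden letter, because $\{t\}$ does not span $e$. This contradicts minimality.

For the count, Whitney's theorem says that a simple 3-connected graph is determined by its cycle matroid, up to the names of its vertices (see [Oxl11]). Its $n$ roots give $n$ different sets of initial letters, none of which is all of $\Sigma$. ∎

The decomposition also forces a graph to appear under ordinary connectivity.

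**Corollary 7.6.** *If $\Lambda\in\mathscr G$ has a connected basis matroid $M$, then $M|Z$ is graphic.*

*Proof.* This holds for the three basic classes. In a 2-sum, the hidden letters are those of the two summands. Neither hidden flat spans the initial letter $g$, so the two flats are skew. A direct sum of graphic matroids is graphic. ∎

**Remark 7.7.** Our results do not extend to interval greedoids. Let $Z$ be any proper flat of a loopless matroid $M$. Take the words with independent letter sets that do not begin in $Z$. These form an interval greedoid with the same bases as $M$ and with hidden flat $Z$. The set $\Sigma\setminus\Gamma(I)$ is $Z$ for $I=\varnothing$ and $\operatorname{cl}I$ otherwise, so the greedy algorithm is correct by Theorem 3.2.

## References

- [BD88] T. Brylawski and E. Dieter. Exchange systems. *Discrete Math.* 69 (1988).
- [CE80] W. H. Cunningham and J. Edmonds. A combinatorial decomposition theory. *Canad. J. Math.* 32 (1980).
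- [Cra65] H. Crapo. Single-element extensions of matroids. *J. Res. Nat. Bur. Standards* 69B (1965).
- [Edm70] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970.
- [Edm71] J. Edmonds. Matroids and the greedy algorithm. *Math. Program.* 1 (1971).
- [Goe86] R. Goetschel. Linear objective functions on certain classes of greedoids. *Discrete Appl. Math.* 14 (1986).
- [GS90] O. Goecke and R. Schrader. Minor characterization of undirected branching greedoids: a short proof. *Discrete Math.* 82 (1990).
- [HMS93] P. Helman, B. Moret and H. Shapiro. An exact characterization of greedy structures. *SIAM J. Discrete Math.* 6 (1993).
- [KL83] B. Korte and L. Lovász. Structural properties of greedoids. *Combinatorica* 3 (1983).
- [KL84] B. Korte and L. Lovász. Greedoids and linear objective functions. *SIAM J. Algebraic Discrete Methods* 5 (1984).
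- [KL85] B. Korte and L. Lovász. Polymatroid greedoids. *J. Combin. Theory Ser. B* 38 (1985).
- [KL88] B. Korte and L. Lovász. The intersection of matroids and antimatroids. *Discrete Math.* 73 (1988).
- [KLS91] B. Korte, L. Lovász and R. Schrader. *Greedoids*. Springer, 1991.
- [OW00] J. Oxley and H. Wu. On the structure of 3-connected matroids and graphs. *European J. Combin.* 21 (2000).
- [Oxl11] J. Oxley. *Matroid Theory*, 2nd ed. Oxford University Press, 2011.
- [Rad57] R. Rado. Note on independence functions. *Proc. London Math. Soc.* 7 (1957).
- [Sch88] W. Schmidt. A characterization of undirected branching greedoids. *J. Combin. Theory Ser. B* 45 (1988).
- [Sey80] P. D. Seymour. Decomposition of regular matroids. *J. Combin. Theory Ser. B* 28 (1980).
- [SG24] R. P. Streit and V. K. Garg. The polymatroid representation of a greedoid, and associated Galois connections. arXiv:2411.15363.
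- [SG26] R. P. Streit and V. K. Garg. Matroidal prerequisite systems. arXiv:2607.08151.
- [Sze21] D. Szeszlér. New polyhedral and algorithmic results on greedoids. *Math. Program.* 185 (2021).
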